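# Shannon Limits for VAEs That Pay for Their Weights: Optimality of Linear Codes and the Rate-Distortion Curve of a Spiked Gaussian Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

The training rate-distortion (RD) curve of a variational autoencoder (VAE) counts the information in the latent variables and ignores that in the weights. When the number of samples $n$ is proportional to the dimension $d$, the two have the same order. We determine what can be achieved when both are counted, for squared error and a bounded number of nats per sample. First, for centered Gaussian data with any covariance and $\log d=o(n)$, every code is matched, at vanishing extra rate, by one that names a linear decoder and then sends its latent variables. Second, when $n/d\to\alpha$ and the eigenvectors are unknown, we find the exact optimal curve for every bounded, nondegenerate limiting spectrum. For the spiked covariance model with signal $\rho$ and noise $\eta$, the curve is explicit, and it is non-convex above the spectral threshold. For every $\alpha$, a budget below $\eta d/(2\rho)$ nats removes asymptotically no more distortion than it would from pure noise. Finally, in the spiked model with $\beta>\eta$, we compute the optimal $\beta$-VAE objective, with the weights charged, over all architectures. Posterior collapse occurs at an explicit threshold below $\rho+\eta$, and above the spectral threshold it is discontinuous.

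## 1 Introduction

A VAE [1] represents each data point by a noisy latent variable from which a decoder reconstructs it. The $\beta$-VAE objective [2] is a weighted sum of a distortion and a rate, so varying $\beta$ traces a curve that resembles Shannon's RD function [3].

Ichikawa and Hukushima [4] computed this curve by the replica method for a linear VAE trained on $n=\alpha d$ samples of the spiked covariance model (SCM). As $\alpha\to\infty$, they obtain the RD function of a Gaussian source of variance $\rho+\eta$, and the posterior collapses for $\beta\ge\rho+\eta$. They also describe how the curve changes at finite $\alpha$.

At finite $\alpha$, however, that curve is not a compression limit. The decoder is fitted to the data, and describing it takes order $d$ nats, or order $1/\alpha$ per sample. If weights are free, a large decoder can memorize samples. To ask how far a better architecture could improve on the linear VAE, we therefore charge for the weights. The benchmark is then the RD function of the whole data matrix. Its columns share an unknown covariance with many parameters, so the single-letter formula does not apply.

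**Contributions.** We compute this benchmark with matching converse and achievability bounds.

- For Gaussian samples, every codebook of bounded rate per sample can be replaced by a linear code with slightly larger rate and, with high probability, no larger distortion. The replacement works for all covariances at once and requires only $\log d\ll n$ (Theorem 5.1).
- For $n/d\to\alpha$ and unknown eigenvectors, we obtain the exact fixed-length RD curve for a general limiting spectrum, with a strong converse. It is a reverse water-filling problem in which the variance of each component must also be paid for (Theorem 5.2).
- For the SCM we solve this problem in closed form. The signal helps if and only if $\alpha>\eta^2/\rho^2$ and the rate exceeds $\eta/(2\alpha\rho)$ (Theorem 6.1).
- For the SCM and $\beta>\eta$, a linear VAE with weights sampled at temperature $\beta$ is asymptotically optimal among all VAEs that pay for their weights. We locate the collapse threshold and show that it approaches $\rho+\eta$ from below, at the slow rate $\sqrt{\log\alpha/\alpha}$ (Theorem 6.2 and Corollary 6.3).

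**Notation.** Logarithms are natural. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\|\cdot\|$ is the operator norm. For a nonnegative vector, $|r|=\sum_i r_i$. A *frame* is a matrix $U=(u_1,\dots,u_k)$ with orthonormal columns. The letters $O$ and $V$ denote independent Haar matrices in $\mathrm O(d)$ and $\mathrm O(n)$. The letter $C$ denotes absolute constants, and $c(r)=1-e^{-2r}$.

## 2 Related work

**Linear VAEs.** Lucas et al. [5] and Wang and Ziyin [6] relate collapse in linear VAEs to the eigenvalues of the data covariance. The closest work is [4], which adds the dependence on $\alpha$. Nakajima et al. [7] solve variational Bayesian matrix factorization, which charges for both factors, and obtain explicit thresholds. These works optimize within linear families and give no converse for other codes.

**Description length and universal coding.** Charging a network for its weights goes back to Hinton and van Camp [8]. Two-stage codes, which first name a quantizer and then use it, are standard in universal lossy coding [9]. There the number of parameters is typically fixed, and the cost per sample of the first stage vanishes. For matrices, Mao and Zhang [10] prove lower bounds on the RD function of Wishart matrices. Harbuzova, Ordentlich and Polyanskiy [11] study the complementary problem of a white source and a distortion metric unknown to the decoder. We know of no earlier exact RD curve for a spiked data matrix with $n\propto d$.

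**Spherical integrals.** We use the finite-rank asymptotics of Guionnet and Husson [12], which extend those of Guionnet and Maïda [13]. Husson and Ko [14] treat sublinear rank. A codeword can have full rank, so these results do not by themselves give a converse. Our main technical step, Proposition B.4, handles every rank. It uses the infinitesimal-rotation identity behind Meckes's normal approximation for linear functions of a Haar matrix [15].

## 3 Background

Arrange the samples $x^1,\dots,x^n$ as the columns of $X\in\mathbb R^{d\times n}$, and put $S=XX^\top/n$. We measure a reconstruction $Y$ by its *gain*, the distortion per sample that it removes:

$$
g(X,Y)=\frac{\|X\|_F^2-\|X-Y\|_F^2}{2n}=\frac{\langle X,Y\rangle-\frac12\|Y\|_F^2}{n}.
$$

### 3.1 Variational autoencoders

A weight $w$, in an arbitrary standard Borel space, specifies a latent prior $p_w$ and a decoder mean $f_w$. Training draws $w$ from a law $Q(\cdot\mid X)$, which is compared with a data-independent prior $\pi$. The encoder draws latent variables $z^j$ independently from laws $q_j(\cdot\mid X,w)$, and $Y$ has columns $f_w(z^j)$. The gain and the *total rate* are

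$$
\mathsf G=\mathbb E\,g(X,Y),\qquad 
\mathsf R=\frac1n\,\mathbb E\Big[D_{\rm KL}(Q\|\pi)+\sum_{j=1}^n D_{\rm KL}(q_j\|p_w)\Big].
$$

Maximizing $\mathsf G-\beta\mathsf R$ is $\beta$-VAE training with unit decoder variance and with the weights charged at the same price as the latent variables. The collapsed model $Y=0$ has value zero.

### 3.2 Information-theoretic interpretation

A *codebook of rate at most $R$* is a nonempty set $\mathcal C\subset\mathbb R^{d\times n}$ with $|\mathcal C|\le e^{nR}$. Its gain is $g_{\mathcal C}(X)=\max_{Y\in\mathcal C}g(X,Y)$. This describes every fixed-length compressor of the dataset. A VAE satisfies the average constraint $I(X;Y)\le n\mathsf R$, by data processing. We treat both notions of rate.

## 4 Setting

**Data model.** In the SCM,

$$
x^j=\sqrt\rho\,W^*\xi^j+\sqrt\eta\,\zeta^j .
$$

Here $\rho,\eta>0$, the frame $W^*\in\mathbb R^{d\times k^*}$ is unknown, $k^*\geq1$ is fixed, and $\xi^j,\zeta^j$ are independent standard Gaussian vectors. The leading population eigenvalue is $\rho+\eta$. Unless stated otherwise, $W^*$ is Haar distributed, so $OXV$ has the same law as $X$.

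**Linear codes.** A *linear decoder* is a pair $(U,r)$ consisting of a frame and a vector of nonnegative rates, one for each column. Its gain is

$$
\gamma(U,r;S)=\frac12\sum_i c(r_i)\,u_i^\top Su_i .
$$

This is the gain of a linear VAE with latent rate $|r|$. Indeed, with $s_i=u_i^\top Su_i>0$, take the encoder $z_i\sim\mathcal N(\sqrt{c(r_i)/s_i}\,u_i^\top x,\;e^{-2r_i})$ and the decoder $\sum_i\sqrt{c(r_i)s_i}\,z_iu_i$.

A *linear code* is a finite list $\mathcal L$ of linear decoders. Its rate and gain are

$$
\frac1n\log\sum_{(U,r)\in\mathcal L}e^{n|r|},\qquad 
\gamma_{\mathcal L}(S)=\max_{(U,r)\in\mathcal L}\gamma(U,r;S).
$$

The rate counts both the choice of decoder and the latent variables. Lemma B.6 converts linear codes into codebooks.

**High-dimensional limit.** Except in Theorem 5.1, we let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

**Assumption 4.1.** The empirical spectral law of $S$ converges weakly to a law $\mu$ that is not a point mass. For each fixed $i$, the $i$-th largest eigenvalue of $S$ converges to a finite limit $\ell_i$.

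We write $m$ for the mean of $\mu$. The SCM satisfies Assumption 4.1 in probability (Appendix A). Results for deterministic sequences transfer to this case by passing to almost surely convergent subsequences.

## 5 Asymptotic formulae

The first result reduces all codes to linear ones. It makes no assumption on the spectrum.

**Theorem 5.1 (Linear codes suffice).** *Let $0<h\le1/4$, $R\ge0$, $n\ge C(R+1)/h^3$ and $\log d\le h^2n$. For every codebook $\mathcal C$ of rate at most $R$, there is a linear code $\mathcal L$ of rate at most $R+Ch(R+1)$, whose decoders have at most $2(R+1)/h$ columns, such that for every $X$,*

$$
\mathbb P_V\big[g_{\mathcal C}(XV)>\gamma_{\mathcal L}(S)\big]\le e^{-hn/2}.
$$

If the samples are i.i.d. $\mathcal N(0,\Sigma)$, then $XV$ has the law of $X$ and the same sample covariance. Hence $\gamma_{\mathcal L}(S)\ge g_{\mathcal C}(X)$ with probability at least $1-e^{-hn/2}$, for every $\Sigma$. The codebook may incorporate any knowledge of $\Sigma$, such as sparsity or an independent pretraining set.

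To evaluate the best linear code, define for $\ell\ge\max\operatorname{supp}\mu$ and $m\le s<\ell$

$$
K_\ell(s)=\frac12\sup_{z>\ell}\int\log\frac{z-x}{z-s}\,\mu(dx).
$$

Then set

$$
G(R)=\sup\Big\{\frac12\sum_{i=1}^k c(r_i)s_i:\ k\ge1,\ r_i\ge0,\ m\le s_i<\ell_i,\ \sum_{i=1}^k\Big(r_i+\frac{K_{\ell_i}(s_i)}{\alpha}\Big)\le R\Big\}. \tag{1}
$$

**Theorem 5.2 (Exact RD curve).** *Fix $\alpha,\mu,(\ell_i)$ and $R,\varepsilon>0$.*

*(a) There are codebooks of rate at most $R$, obtained from linear codes with a bounded number of columns, such that $\liminf g_{\mathcal C}(X)\ge G(R)-\varepsilon$ for every deterministic sequence $X$ satisfying Assumption 4.1 with these limits.*

*(b) For every such sequence $X$ and all codebooks of rate at most $R$, the probability $\mathbb P_{O,V}[g_{\mathcal C}(OXV)>G(R)+\varepsilon]$ tends to zero exponentially in $n$.*

In (1), naming an $i$-th direction of empirical variance $s_i$ costs $dK_{\ell_i}(s_i)$ nats. The projections on that direction are then coded as a Gaussian source.

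The optimal direction is not an isotropically perturbed principal component. Such a perturbation with squared overlap $a^2$ has variance $s=a^2\ell+(1-a^2)m$ and costs $-\frac12\log(1-a^2)=\frac12\log\frac{\ell-m}{\ell-s}$ per dimension. By Jensen's inequality, this exceeds $K_\ell(s)$ whenever $s>m$.

## 6 Results

We now specialize to the SCM.

### 6.1 RD curve

For $\alpha>\eta^2/\rho^2$, put

$$
\ell=(\rho+\eta)\Big(1+\frac{\eta}{\alpha\rho}\Big),\qquad s_0=\eta\Big(1+\frac\eta{\alpha\rho}\Big),\qquad R_-=\frac{\eta}{2\alpha\rho}.
$$

For $s_0\le s\le\rho+\eta$, define

$$
\frac1{\delta(s)}=\frac1s+\frac1{\alpha(\ell-s)},\qquad
R(s)=R_-+\frac12\log\frac{\eta s}{s_0\,\delta(s)}+\frac1{2\alpha}\log\frac{\ell-s_0}{\ell-s},
$$

and let $R_+=R(\rho+\eta)$.

**Theorem 6.1.** *If $\alpha\le\eta^2/\rho^2$, then $G(R)=\eta R$ for all $R$. Otherwise $R(s)$ increases strictly from $R_-$ to $R_+$, and for $k^*=1$ the curve is*

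$$
G_1(R)=\begin{cases}
\eta R,&0\le R\le R_-,\\[2pt]
\frac12\big(s-\delta(s)\big),&R=R(s),\quad s_0\le s\le\rho+\eta,\\[2pt]
\frac\rho2+\eta(R-R_+),&R\ge R_+.
\end{cases}
$$

*On the middle branch the slope is $\delta(s)$, which rises from $\eta$ to $\ell/(1+\alpha^{-1/2})^2$ and then returns to $\eta$. For general $k^*$,*

$$
G(R)=\max\Big\{\sum_{i=1}^{k^*}G_1(R_i):R_i\ge0,\ \sum_iR_i=R\Big\}.
$$

Pure noise has gain $\eta R$. The signal therefore gives no advantage until the total budget exceeds $nR_-\sim\eta d/(2\rho)$, an amount that does not depend on $\alpha$. Above the spectral threshold, $G$ is not concave, so distortion is not a convex function of rate. The usual time-sharing argument for convexity fails because all samples share one unknown frame.

The curve is also minimax over the latent distribution. The limiting spectrum is the same for every $W^*$ and every fixed law of $\xi$ with $\mathbb E\xi\xi^\top=I$. The codebooks of Theorem 5.2(a) therefore serve all these models, while part (b) applies to the Gaussian one.

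### 6.2 Phase diagram

Define $\beta_c=\sup_{R>0}G(R)/R$.

**Theorem 6.2.** *Consider the SCM and fix $\beta>\eta$.*

*(a) The supremum of $\mathsf G-\beta\mathsf R$ over all VAEs of Section 3.1 converges to*

$$
\Phi(\beta)=\sup_{R\ge0}\,[G(R)-\beta R].
$$

*A linear VAE with at most $k^*$ latent dimensions attains this limit.*

*(b) If $\alpha\le\eta^2/\rho^2$, then $\beta_c=\eta$. Otherwise $\beta_c=\delta(s_*)$, where $s_*$ is the unique root in $(s_0,\rho+\eta)$ of*

$$
s-\delta(s)=2\,\delta(s)R(s),
$$

*and $\eta<\beta_c<\rho+\eta$.*

*(c) If $\beta>\beta_c$, every asymptotically optimal sequence of VAEs has $\mathsf R\to0$. If $\beta<\beta_c$, every such sequence has $\liminf\mathsf R\ge k^*R(s_*)>0$.*

Thus the optimal total rate jumps to zero at $\beta_c$ when $\alpha>\eta^2/\rho^2$. The VAE in (a) samples its decoder from a Boltzmann measure at inverse temperature $1/\beta$. In [4] a Boltzmann measure is a computational device, and its temperature is sent to zero.

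The charge for the weights has a large effect. For $\rho=\eta=1$, the formula gives $\beta_c\approx1.06$ at $\alpha=4$ and $\beta_c\approx1.56$ at $\alpha=100$. A linear VAE with free weights and no weight decay collapses at the top sample eigenvalue [5, 6], which is $2.5$ and $2.02$ in these two cases.

### 6.3 Large dataset limit

**Corollary 6.3.** *As $\alpha\to\infty$,*

$$
\beta_c=(\rho+\eta)\Big(1-(1+o(1))\sqrt{\frac{\log\alpha}{\alpha}}\Big).
$$

*For fixed $R\le\frac12\log(1+\rho/\eta)$, we also have $G_1(R)\to\frac12(\rho+\eta)(1-e^{-2R})$.*

With $D=\frac12(\rho+\eta)-G_1$, the last limit reads $R=\frac12\log\frac{\rho+\eta}{2D}$. In this range of rates, we thus recover the infinite-data curve of [4], as well as its threshold $\rho+\eta$, as limits of bounds that hold for all architectures.

## 7 Conclusion

For Gaussian data at a bounded rate per sample, nonlinear codes have no asymptotic advantage once the description of the decoder is counted. In the SCM, this description cost produces a minimum useful budget and, above the spectral threshold, a non-convex RD curve and a discontinuous collapse.

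Our codebooks are random and exponentially large, and we make no claim about efficient encoding. We have not treated rates of order $d$ per sample. Theorem 6.2 uses the white noise of the SCM to control reconstructions of large norm, and its extension to general spectra remains open.

## References

1. D. P. Kingma and M. Welling. Auto-encoding variational Bayes. ICLR, 2014.
2. I. Higgins et al. beta-VAE: Learning basic visual concepts with a constrained variational framework. ICLR, 2017.
3. A. Alemi et al. Fixing a broken ELBO. ICML, 2018.
4. Y. Ichikawa and K. Hukushima. High-dimensional asymptotics of VAEs: Threshold of posterior collapse and dataset-size dependence of rate-distortion curve. arXiv:2309.07663.
5. J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. NeurIPS, 2019.
6. Z. Wang and L. Ziyin. Posterior collapse of a linear latent variable model. NeurIPS, 2022.
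7. S. Nakajima, M. Sugiyama, S. D. Babacan and R. Tomioka. Global analytic solution of fully-observed variational Bayesian matrix factorization. JMLR 14, 2013.
8. G. E. Hinton and D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. COLT, 1993.
9. P. A. Chou, M. Effros and R. M. Gray. A vector quantization approach to universal noiseless coding and quantization. IEEE Trans. Inf. Theory 42, 1996.
10. C. Mao and S. Zhang. Impossibility of latent inner product recovery via rate distortion. arXiv:2407.11932.
11. A. Harbuzova, O. Ordentlich and Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.
12. A. Guionnet and J. Husson. Asymptotics of $k$ dimensional spherical integrals and applications. ALEA 19, 2022; arXiv:2101.01983.
13. A. Guionnet and M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. J. Funct. Anal. 222, 2005.
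14. J. Husson and J. Ko. Spherical integrals of sublinear rank. arXiv:2208.03642.
15. E. Meckes. Linear functions on the classical matrix groups. Trans. Amer. Math. Soc. 360, 2008.
16. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
17. J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. J. Multivariate Anal. 97, 2006.
18. A. D. Wyner. Random packings and coverings of the unit $n$-sphere. Bell Syst. Tech. J. 46, 1967.
19. D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom. 2, 1987.

## A Review of known results

**Concentration** [16, Chapter 5]. Let $q\ge3$, and let $F$ be $L$-Lipschitz on $\mathrm{SO}(q)$ for the Frobenius distance. Under Haar measure, $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C\lambda^2L^2/q$. By the Donsker–Varadhan inequality, every probability measure $P$ on $\mathrm{SO}(q)$ therefore satisfies

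$$
\mathbb E_PF-\mathbb EF\le CL\sqrt{D_{\rm KL}(P\|\mathrm{Haar})/q}. \tag{2}
$$

**Spherical integrals** [12, Proposition 1 of the arXiv version]. Under Assumption 4.1, for fixed $\theta_1\ge\dots\ge\theta_k\ge0$ and a Haar frame $U$,

$$
\frac1d\log\mathbb E\exp\Big(\frac d2\sum_i\theta_iu_i^\top Su_i\Big)\longrightarrow\frac12\sum_iJ_{\ell_i}(\theta_i), \tag{3}
$$

where $J_\ell(0)=0$ and

$$
J_\ell(\theta)=\inf_{z>\ell}\Big[\theta z-1-\log\theta-\int\log(z-x)\,\mu(dx)\Big].
$$

The cited statement takes each $\ell_i$ strictly above the support of $\mu$. To include the edge, raise the top $k$ eigenvalues by $\varepsilon$. This changes the left side by at most $\varepsilon\sum_i\theta_i/2$, and $J_{\ell+\varepsilon}\to J_\ell$ as $\varepsilon\downarrow0$.

**Spectrum of the SCM** [17]. Take $\eta=1$. The limit $\mu$ is the Marchenko–Pastur law with mean $1$ and upper edge $(1+\alpha^{-1/2})^2$. To the right of the edge, $H(z)=\int(z-x)^{-1}\mu(dx)$ is determined by

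$$
z=\frac1H+\frac1{1-H/\alpha},\qquad 0<H<\frac{\alpha}{1+\sqrt\alpha}. \tag{4}
$$

If $\alpha\rho^2>1$, then $\ell_i=(1+\rho)(1+1/(\alpha\rho))$ for $i\le k^*$. In all other cases $\ell_i$ equals the edge.

The same limits hold for any fixed law of $\xi$ with $\mathbb E\xi\xi^\top=I$. Indeed, by invariance of the noise, the law of the spectrum depends only on the singular values of the signal. These are $\sqrt{n\rho}\,(1+o(1))$, so Weyl's inequality applies.

**Sphere covering** [18]. Uniformly for $r$ in a bounded interval, there are $e^{nr+o(n)}$ unit vectors in $\mathbb R^n$ such that every unit vector has inner product at least $\sqrt{c(r)}-o(1)$ with one of them.

## B Derivation of the theorems

### B.1 Linear functions of a Haar matrix

For $x\ge0$, let $b(x)\in[0,1)$ solve $b/(1-b^2)=x$. Set

$$
\iota(x)=-\tfrac12\log\big(1-b(x)^2\big),\qquad \psi(x)=xb(x)-\iota(x).
$$

Then $\psi(0)=0$, $\psi'=b$ and $c(\iota(x))=b(x)^2$. We use four elementary facts.

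- Since $\psi$ is convex, $N\psi(a/N)$ is nonincreasing in $N$.
- Since $b(x)/x=1-b(x)^2$ decreases, $x\mapsto\psi(\sqrt x)$ is concave.
- Since $b(x)\ge x(1-x^2)$, we have $\psi(x)\ge x^2/2-x^4/4$.
- Since $b(x)\ge\min(x,1)/2$, we have $\iota(x)\ge\min(x^2,1)/8$.

**Lemma B.1.** *If $v$ is uniform on the unit sphere of $\mathbb R^{N+1}$, with $N\geq1$, then $\log\mathbb Ee^{av_1}\le N\psi(a/N)$ for $a\geq0$.*

*Proof.* Let $\mathbb E_a$ denote expectation under the measure tilted by $e^{av_1}$. Integration by parts against the density of $v_1$ gives

$$
N\,\mathbb E_av_1=a\,\mathbb E_a(1-v_1^2)\le a\big(1-(\mathbb E_av_1)^2\big).
$$

Hence $\mathbb E_av_1\le b(a/N)$. Integrate in $a$. ∎

**Lemma B.2.** *There is an absolute constant $C_1$ such that, for $q\ge3$, $A\in\mathbb R^{q\times q}$ and $V$ Haar on $\mathrm O(q)$,*

$$
\log\mathbb Ee^{\operatorname{tr}(AV)}\le\min\Big\{\frac{\|A\|_F^2}{q-1},\ \frac{\|A\|_F^2}{2q}\Big(1+\frac{C_1\|A\|}q\Big)\Big\}.
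$$

*Proof.* It suffices to work on $\mathrm{SO}(q)$, because the other coset is handled by multiplying $A$ by a reflection. Let $W=\operatorname{tr}(AV)$. For $i<j$, let $D_{ij}$ be the derivative along right multiplication by $\exp(t(e_ie_j^\top-e_je_i^\top))$. Direct computation gives

$$
\sum_{i<j}D_{ij}^2W=-(q-1)W,\qquad F:=\sum_{i<j}(D_{ij}W)^2=\tfrac12\|AV-(AV)^\top\|_F^2.
$$

Let $P_t$ be Haar measure tilted by $e^{tW}$, with expectation $\mathbb E_t$. Integration by parts yields

$$
(q-1)\,\mathbb E_tW=t\,\mathbb E_tF. \tag{5}
$$

Since $F\le2\|A\|_F^2$, integrating (5) over $t\in[0,1]$ proves the first bound. Since $\mathbb EW=0$, it also follows that

$$
D_{\rm KL}(P_t\|\mathrm{Haar})\le t\,\mathbb E_tW\le 2t^2\|A\|_F^2/(q-1).
$$

The function $F$ is $4\|A\|_F\|A\|$-Lipschitz, and $\mathbb EF=(q-1)\mathbb EW^2=(q-1)\|A\|_F^2/q$. Thus (2) and (5) give

$$
\mathbb E_tW\le t\|A\|_F^2/q+Ct^2\|A\|_F^2\|A\|/q^2.
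$$

Integrating proves the second bound. ∎

**Lemma B.3.** *Let $0<h\le1/4$, $n\ge4/h$, $N=(1-h)n$ and $\tau=3/(4C_1+4)$. Suppose that at most $hn/4$ of the singular values $a_i$ of $A\in\mathbb R^{n\times n}$ exceed $\tau hN$. Then*

$$
\log\mathbb Ee^{\operatorname{tr}(AV)}\le N\sum_i\psi(a_i/N).
$$

*Proof.* We may take $A$ diagonal with decreasing entries, of which the first $p$ exceed $\tau hN$. Condition on the first $p$ columns of $V$, and put $q=n-p$. Then $\sum_{i>p}a_iV_{ii}$ has the form $\operatorname{tr}(A'V')$, where $V'$ is Haar on $\mathrm O(q)$, $\|A'\|_F^2\le\sum_{i>p}a_i^2$ and $\|A'\|\le\tau hN$. Since $N/q\le1-3h/4$, Lemma B.2 bounds the conditional log-moment by

$$
\sum_{i>p}\frac{a_i^2}{2N}\Big(1-\frac{3h}4\Big)(1+C_1\tau h)
\le\sum_{i>p}\frac{a_i^2}{2N}(1-\tau h)\le N\sum_{i>p}\psi(a_i/N).
$$

Now integrate the columns $p,p-1,\dots,1$ in turn. Given its predecessors, column $i$ is uniform on the unit sphere of a subspace of dimension $n-i+1$. The projection of $a_ie_i$ onto that subspace has norm at most $a_i$. By Lemma B.1, this column contributes at most $(n-i)\psi(a_i/(n-i))\le N\psi(a_i/N)$. ∎

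### B.2 A single codeword

For each $Y$, fix an orthonormal eigenbasis $U_Y=(u_1,\dots,u_d)$ of $YY^\top$. Define

$$
\Gamma(Y,t;S)=\max_{|r|=t}\gamma(U_Y,r;S).
$$

**Proposition B.4.** *Let $0<h\le1/4$, $n\ge4/h$ and $0\le t\le\tau^2h^3n/32$. For all $X$ and $Y$,*

$$
\mathbb P_V\big[g(XV,Y)>\Gamma(Y,t;S)\big]\le e^{-(1-h)nt}.
$$

*Proof.* Write $Y=\sqrt n\sum_i\sigma_iu_iy_i^\top$, summing over the nonzero singular values, with orthonormal $y_i$. Put $s_i=u_i^\top Su_i$. The claim is trivial if $t=0$. It is also trivial if all $\sigma_i^2s_i$ vanish, since then $g(XV,Y)\le0$.

Otherwise choose $\lambda>0$ so that $x_i=\lambda\sigma_i\sqrt{s_i}$ satisfy $\sum_i\iota(x_i)=t$. Let $N=(1-h)n$ and $A=(\lambda N/n)Y^\top X$, with singular values $a_j$. In an orthonormal basis extending $(y_i)$, the diagonal of $AA^\top/N^2$ consists of the $x_i^2$ and zeros. The diagonal is majorized by the spectrum, so every concave $\varphi$ with $\varphi(0)=0$ satisfies

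$$
\sum_j\varphi(a_j^2/N^2)\le\sum_i\varphi(x_i^2). \tag{6}
$$

Taking $\varphi=\min(\cdot,1)$ shows that at most $8t/(\tau h)^2\le hn/4$ of the $a_j$ exceed $\tau hN$. Lemma B.3 therefore applies. Together with (6) for $\varphi=\psi(\sqrt\cdot)$, it gives

$$
\log\mathbb Ee^{\operatorname{tr}(AV)}\le N\sum_i\psi(x_i)=N\sum_ix_ib(x_i)-Nt.
$$

By Markov's inequality, $\operatorname{tr}(AV)\le N\sum_ix_ib(x_i)$ outside an event of probability at most $e^{-Nt}$. In that case

$$
g(XV,Y)\le\sum_i\Big(\sigma_i\sqrt{s_i}\,b(x_i)-\frac{\sigma_i^2}2\Big)
\le\frac12\sum_is_i\,c(\iota(x_i))\le\Gamma(Y,t;S).\qquad∎
$$

We next round the rates to multiples of $h$. For an integer $j\ge0$, let

$$
\Gamma_j(Y;S)=\max\{\gamma(U_Y,ha;S):a\in\mathbb Z_{\ge0}^d,\ |a|=j\}.
$$

There are at most $d^j$ such vectors $a$, and each has at most $j$ nonzero entries.

**Lemma B.5.** $\Gamma(Y,(1-h)hj;S)\le\Gamma_j(Y;S)$.

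*Proof.* Let $\bar c$ be the piecewise linear interpolant of $c$ on $h\mathbb Z_{\ge0}$. Write $x=ih+y$ with $0\le y\le h$. Since $c(h)\ge2h(1-h)$,

$$
\bar c(x)\ge c(ih)+2(1-h)y\,e^{-2ih}\ge c(ih+(1-h)y)\ge c((1-h)x).
$$

The left side of the lemma is therefore at most the maximum of $\frac12\sum_i\bar c(x_i)\,u_i^\top Su_i$ over $x\ge0$ with $|x|=hj$. This function is affine on each grid cube. The intersection of a grid cube with $\{|x|=hj\}$ has grid points as its vertices, so the maximum is attained at a grid point. ∎

For a given $R$, set

$$
\kappa=(1-h)^2hn,\qquad \bar\jmath=\lceil nR/\kappa\rceil+1\le 2(R+1)/h.
$$

If $n\ge C(R+1)/h^3$, then Proposition B.4 and Lemma B.5 give

$$
\mathbb P_V\big[g(XV,Y)>\Gamma_j(Y;S)\big]\le e^{-\kappa j}\qquad(0\le j\le\bar\jmath). \tag{7}
$$

### B.3 Proof of Theorem 5.1

**Construction.** We subsample the decoders supplied by the codewords, following the $\varepsilon$-net argument of [19]. For $1\le j\le\bar\jmath$, let $\Omega_j$ be the set of pairs $(Y,a)$ with $Y\in\mathcal C$ and $|a|=j$. Put

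$$
B_j=e^{nR}d^j\ge|\Omega_j|,\qquad M_j=e^{\kappa(j-2)}.
$$

The gain $\gamma(U_Y,ha;S)$ is the inner product of $S$ with a matrix depending only on $(Y,a)$. As $S$ and $x$ vary, the subsets $\{\gamma>x\}$ of $\Omega_j$ are thus cut out by half-spaces in dimension at most $d^2$. By the Sauer–Shelah lemma, there are at most $(B_j+1)^{d^2+1}$ such subsets.

Draw

$$
m_j=\big\lceil (B_j/M_j)(d^2+2)\log(B_j+1)\big\rceil
$$

independent uniform elements of $\Omega_j$. A given subset with more than $M_j$ elements is missed with probability at most $(B_j+1)^{-d^2-2}$. Some outcome therefore meets every half-space subset with more than $M_j$ elements. Fix such an outcome for each $j$. Let $\mathcal L$ consist of all the corresponding decoders $(U_Y,ha)$, with the columns of zero rate deleted.

**Rate.** Since $nh-\kappa\le2h^2n$ and $\log d\le h^2n$,

$$
(B_j/M_j)\,e^{nhj}\le\exp\big(nR+2hn+3h^2n\bar\jmath\big).
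$$

The ceiling in $m_j$ contributes at most $e^{nh\bar\jmath}$, and $h\bar\jmath\le R+4hR+2h$. The remaining factor $\bar\jmath(d^2+2)\log(B_{\bar\jmath}+1)$ is at most $e^{Chn}$, because $R+1\le n$ and $hn\ge n^{2/3}$. Hence

$$
\sum_jm_je^{nhj}\le e^{n(R+Ch(R+1))}.
$$

**Gain.** Fix $X$, and put $x=\gamma_{\mathcal L}(S)\ge0$. The sample misses the subset $\{\gamma>x\}$ of $\Omega_j$. Therefore at most $M_j$ codewords satisfy $\Gamma_j(Y;S)>x$.

Assign to each codeword the largest $j\in\{0,\dots,\bar\jmath\}$ with $\Gamma_j(Y;S)\le x$. At most $M_{j+1}$ codewords receive a given value $j<\bar\jmath$. By (7),

$$
\mathbb P_V[g_{\mathcal C}(XV)>x]\le\sum_{j<\bar\jmath}M_{j+1}e^{-\kappa j}+e^{nR-\kappa\bar\jmath}\le(\bar\jmath+1)e^{-\kappa}.
$$

Finally, $\kappa\ge9hn/16$ and $\bar\jmath+1\le hn\le e^{hn/16}$ when the constant in the hypothesis is large enough. ∎

**Lemma B.6.** *Fix $k,R,L$. A linear code of rate at most $R$, with at most $k$ columns per decoder, yields a codebook of rate at most $R+o(1)$ satisfying $g_{\mathcal C}(X)\ge\gamma_{\mathcal L}(S)-o(1)$ uniformly over $\|S\|\le L$.*

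*Proof.* For each decoder $(U,r)$, include all matrices $\sqrt n\sum_i\sigma_iu_iv_i^\top$. Here $v_i$ ranges over a sphere covering of rate $r_i$, and $\sigma_i$ over $n^{-1}\mathbb Z\cap[0,\sqrt L]$. There are at most $e^{n|r|+o(n)}$ such matrices.

Given $X$, choose $v_i$ best aligned with $X^\top u_i$, and choose $\sigma_i$ nearest to $(c(r_i)u_i^\top Su_i)^{1/2}$. The gains add over the orthogonal directions $u_i$, and their sum is at least $\gamma(U,r;S)-o(1)$. ∎

### B.4 Proof of Theorem 5.2

**Lemma B.7.** *For $\theta>0$,*

$$
J_\ell(\theta)=\max_{m\le s<\ell}[\theta s-2K_\ell(s)].
$$

*A maximizer is $s_\ell(\theta)=J_\ell'(\theta)$. It is continuous in $\theta$ and nondecreasing in $\ell$, with limits $m$ as $\theta\downarrow0$ and $\ell$ as $\theta\to\infty$. The function $K_\ell(s_\ell(\theta))$ is continuous, with corresponding limits $0$ and $\infty$.*

*Proof.* The inequality $\log(\theta(z-s))\le\theta(z-s)-1$ gives $\theta s-2K_\ell(s)\le J_\ell(\theta)$.

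For equality, let $H(z)=\int(z-x)^{-1}\mu(dx)$. Take $z=H^{-1}(\theta)$ if $\theta<H(\ell+)$, and $z=\ell$ otherwise. This $z$ attains the infimum defining $J_\ell$, as a limit in the second case. Put $s=z-1/\theta$. Jensen's inequality gives $s\ge m$, and $s<\ell$ because $\mu$ is not a point mass. A change of variable gives

$$
2K_\ell(s)=\sup_{0<t<1/(\ell-s)}\int\log\big(1+t(s-x)\big)\,\mu(dx). \tag{8}
$$

The integral is concave in $t$, and its derivative at $t=\theta$ is $\theta^{-1}(1-H(z)/\theta)$. This vanishes if $z>\ell$. If $z=\ell$, it is nonnegative and $\theta$ is the right endpoint. In both cases the supremum is the value at $t=\theta$, which proves equality.

The formula $s=z-1/\theta$ gives the stated continuity, monotonicity and limits. Since $s$ is a continuous selection of subgradients of $J_\ell$, it equals $J_\ell'$.

Finally, $K_\ell\ge0$ and $K_\ell(m)=0$. Hence $2K_\ell(s_\ell(\theta))=\theta s_\ell(\theta)-J_\ell(\theta)$ is continuous and lies in $[0,\theta(\ell-m)]$. Taking $t=1/(2(\ell-s))$ in (8) shows that $K_\ell(s)\to\infty$ as $s\uparrow\ell$. ∎

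We also record that

$$
G(0)=0,\qquad 0\le G(R+\varepsilon)-G(R)\le\ell_1\varepsilon. \tag{9}
$$

Indeed, from a feasible point with $|r|\ge\varepsilon$ we can remove latent rate $\varepsilon$ at a loss of at most $\ell_1\varepsilon$. A point with $|r|<\varepsilon$ has value at most $\ell_1\varepsilon$.

**Converse.** We show that, for every $R\ge0$,

$$
\sup_Y\mathbb P_{O,V}\big[g(OXV,Y)>G(R)\big]\le e^{-nR+o(n)}. \tag{10}
$$

Fix $r_1\ge\dots\ge r_k>0$ with $|r|<R$. By Lemma B.7, there is $\lambda>0$ such that $s_i=s_{\ell_i}(\lambda c(r_i))$ satisfy

$$
\sum_iK_{\ell_i}(s_i)=\alpha(R-|r|).
$$

The point $(r,s)$ is feasible in (1), so $\frac12\sum_ic(r_i)s_i\le G(R)$. For a Haar frame $U$, Chernoff's bound and (3), with $\theta_i=\lambda c(r_i)$, give

$$
\mathbb P_U[\gamma(U,r;S)>G(R)]\le e^{-n(R-|r|)+o(n)}. \tag{11}
$$

This bound also holds trivially if $|r|\ge R$.

Fix $h$. Only finitely many sorted rate vectors occur in $\Gamma_j$ for $j\le\bar\jmath$, and $d^{\bar\jmath}=e^{o(n)}$. Hence (11) implies, uniformly in $Y$,

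$$
\mathbb P_O[\Gamma_j(Y;OSO^\top)>G(R)]\le e^{-n(R-hj)+o(n)}.
$$

Condition on $O$, and apply (7) at the largest $j\le\bar\jmath$ for which $\Gamma_j(Y;OSO^\top)\le G(R)$. The probability in (10) is then at most

$$
\sum_{j<\bar\jmath}e^{-n(R-h(j+1))-\kappa j+o(n)}+e^{-\kappa\bar\jmath}
\le e^{-n(R-5h(R+1))+o(n)}.
$$

Letting $h\downarrow0$ proves (10). Apply (10) at rate $R+\varepsilon/\ell_1$, use (9), and take a union bound over the codebook. This proves part (b).

**Achievability.** Let $R'=R-3\varepsilon>0$. Choose $(r,s)$ feasible at rate $R'$, with value $\gamma_0\ge G(R')-\varepsilon$. We may assume $r\ne0$, since otherwise the codebook $\{0\}$ suffices. Let $c_{(1)}\ge\dots\ge c_{(k)}$ be the numbers $c(r_i)$ in sorted order. By (3), for $\lambda\ge0$,

$$
\Lambda(\lambda):=\lim\frac1d\log\mathbb E_Ue^{d\lambda\gamma(U,r;S)}=\frac12\sum_iJ_{\ell_i}(\lambda c_{(i)}).
$$

Because $J_\ell'$ is nondecreasing in $\ell$, the sorted pairing maximizes this sum. Lemma B.7 therefore gives

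$$
\Lambda(\lambda)\ge\lambda\gamma_0-\sum_iK_{\ell_i}(s_i).
$$

The derivative $\Lambda'$ is continuous, and $\Lambda'(0+)\le\gamma_0<\Lambda'(\infty)$. If the first inequality is strict, choose $\lambda>0$ with $\Lambda'(\lambda)=\gamma_0$. Under the measure tilted by $e^{d\lambda\gamma}$, the variable $\gamma$ concentrates at $\gamma_0$. Undoing the tilt gives

$$
\mathbb P_U[\gamma(U,r;S)>\gamma_0-\varepsilon]\ge e^{-n(R'-|r|)-o(n)}. \tag{12}
$$

If $\gamma_0=\Lambda'(0+)$, then (12) holds because $u_i^\top Su_i\to m$ in probability.

Let $p_n=e^{-n(R'-|r|+\varepsilon)}$. Let $\mathcal S_n$ be the set of all positive semidefinite $S$ with $\|S\|\le\ell_1+1$ for which the probability in (12) is at least $p_n$. Every sequence satisfying Assumption 4.1 with the given limits eventually lies in $\mathcal S_n$.

Choose an $(\varepsilon/R)$-net of $\mathcal S_n$ in operator norm, contained in $\mathcal S_n$ and of size $e^{O(d^2)}$. Draw $\lceil e^{\varepsilon n}/p_n\rceil$ independent Haar frames. At a given net point, the probability that none has gain above $\gamma_0-\varepsilon$ is at most $\exp(-e^{\varepsilon n})$. For large $n$, some outcome therefore succeeds at every net point.

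Since $\gamma$ is $R$-Lipschitz in $S$, these frames, each paired with $r$, form a linear code with gain at least $\gamma_0-2\varepsilon$ on $\mathcal S_n$. Its rate is at most $R-\varepsilon+o(1)$. Lemma B.6 and (9) prove part (a), after rescaling $\varepsilon$. ∎

### B.5 Proof of Theorem 6.1

By scaling, take $\eta=1$. First let $\alpha\rho^2\ge1$, and write $K=K_\ell$. The boundary case $\rho=\alpha^{-1/2}$ describes a component whose $\ell_i$ is the edge.

Equation (4) gives $H(\ell+)=\alpha/(1+\alpha\rho)$. Thus $s_\ell(\theta)=1/(1-\theta/\alpha)$ until it reaches $s_0$, and $s_\ell(\theta)=\ell-1/\theta$ afterwards. By Lemma B.7, $2K'(s_\ell(\theta))=\theta$. Integrating gives

$$
K(s)=\begin{cases}\frac\alpha2(s-1-\log s),&1\le s\le s_0,\\[2pt]
K(s_0)+\frac12\log\frac{\ell-s_0}{\ell-s},&s_0\le s<\ell.\end{cases} \tag{13}
$$

Put $\Delta(s)=\frac12(s-1-\log s)-K(s)/\alpha$. It vanishes on $[1,s_0]$. On $(s_0,\ell)$,

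$$
\Delta'(s)=\frac12\Big(1-\frac1s-\frac1{\alpha(\ell-s)}\Big)=\frac{(s-s_0)(1+\rho-s)}{2s(\ell-s)}. \tag{14}
$$

Describe a component of (1) by $s$ and $\delta=se^{-2r}$. Its gain is $(s-\delta)/2$, and its rate is $K(s)/\alpha+\frac12\log(s/\delta)$. Hence

$$
\text{gain}-\text{rate}=\Delta(s)-\tfrac12(\delta-1-\log\delta). \tag{15}
$$

**Components at the edge.** Here $s_0=1+\rho$, so $\Delta\le0$ and the gain never exceeds the rate. Equality holds for $\delta=1$ and $1\le s\le s_0$. Arbitrarily many such components are available, so any amount of rate can be converted into an equal gain. This proves the theorem when there are no outliers.

**Outlier components.** Let $\alpha\rho^2>1$. Let $E(R)\geq0$ be the maximum of (15) over components of rate at most $R$. It is attained because the feasible set is compact. The preceding paragraph gives

$$
G(R)=R+\max\Big\{\sum_{i\le k^*}E(R_i):\sum_iR_i=R\Big\}.
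$$

It remains to compute $G_1(R)=R+E(R)$.

By (14), the unconstrained maximum of (15) is at $(s,\delta)=(1+\rho,1)$. This point has gain $\rho/2$ and rate $R_+$, which proves the third branch.

Next consider the curve $\delta=\delta(s)$ for $s_0\le s\le1+\rho$. Its rate is $R(s)$, by (13). By (14), $\delta(s)$ equals $1$ at both endpoints and exceeds $1$ between them. The function $1/\delta(s)$ is strictly convex, with minimum $(1+\alpha^{-1/2})^2/\ell$. Moreover,

$$
\delta'(s)<\frac{\delta(s)^2}{s^2}<1,\qquad R'(s)=\frac{1-\delta'(s)}{2\delta(s)}>0.
$$

The derivative of gain with respect to rate along the curve is therefore $\delta(s)$. At $s_0$, both gain and rate equal $R_-$. It follows that $E(R)>0$ for $R>R_-$.

Finally, suppose that $R<R_+$ and $E(R)>0$, and take a maximizer $(s,\delta)$. Positivity forces $s>s_0$ and $\delta<s$. We have $s\le1+\rho$, because otherwise decreasing $s$ would increase (15) and reduce the rate. The rate constraint is active, because the only unconstrained critical point with $s>s_0$ has rate $R_+$. The Lagrange condition is

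$$
\frac1\delta=\frac1s+\frac{2K'(s)}\alpha,
$$

that is, $\delta=\delta(s)$. Thus $R=R(s)>R_-$. This proves both the first and the second branch. ∎

### B.6 Proof of Theorem 6.2

**Upper bound in (a).** Let $\nu$ be the marginal law of the reconstruction. Since $I(X;Y)\le n\mathsf R$, the Donsker–Varadhan inequality gives

$$
\mathsf G-\beta\mathsf R\le\frac\beta n\,\mathbb E\log Z,\qquad Z=\int e^{ng(X,y)/\beta}\,\nu(dy).
$$

Put $\omega=1-\eta/\beta>0$, and fix $M>2\sqrt{\rho k^*}/\omega$. Split $Z=Z_1+Z_2$ according to whether $\|y\|_F\le M\sqrt n$ or not. Then $\log Z\le\log(1+Z_1)+\log(1+Z_2)$. The estimates below are uniform in $\nu$.

Let $T\sqrt n$ be the Frobenius norm of the signal part of $X$, so that $T^2\to\rho k^*$ in $L^1$. If $\|y\|_F=x\sqrt n$, integrating over the noise gives

$$
\mathbb E\big[e^{ng(X,y)/\beta}\mid\text{signal}\big]\le\exp\Big(\frac n\beta\Big(Tx-\frac{\omega x^2}2\Big)\Big).
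$$

By conditional Jensen,

$$
\mathbb E\log(1+Z_2)\le\log2+\frac n{2\beta\omega}\,\mathbb E\big[T^2\mathbf 1\{T>\omega M/2\}\big]=o(n).
$$

For $Z_1$, define

$$
\Psi(X)=\sup_{\|y\|_F\le M\sqrt n}\mathbb E_{O,V}\,e^{ng(OXV,y)/\beta}.
$$

Invariance and Jensen give $\mathbb E\log(1+Z_1)\le\mathbb E\log(1+\Psi(X))$. For these $y$ and any $\lambda>0$, the first bound of Lemma B.2 gives

$$
\mathbb E_{O,V}\,e^{\lambda ng(OXV,y)}\le e^{2\lambda^2M^2\|S\|n}. \tag{16}
$$

Consider a deterministic sequence with the limiting spectrum of the SCM, and split the expectation in $\Psi$ according to the value of $g$.

- The event $g\le0$ contributes at most $1$.
- By (10), the event $G(i\varepsilon)<g\le G((i+1)\varepsilon)$ contributes at most $\exp(n(\Phi(\beta)/\beta+\varepsilon)+o(n))$ for each fixed $i$.
- By Cauchy–Schwarz, (10) and (16), the event $g>G(R_0)$ contributes $o(1)$ for a sufficiently large fixed $R_0$.

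Thus $\limsup n^{-1}\log(1+\Psi)\le\Phi(\beta)/\beta$. In the SCM, $\|S\|$ is bounded in $L^2$, so (16) makes $n^{-1}\log(1+\Psi)$ uniformly integrable. Taking expectations proves the upper bound.

**Attainment in (a).** If $\Phi(\beta)=0$, use the collapsed model. Otherwise, maximize each component of (1) separately. Edge components contribute zero because $\beta>\eta$. Optimizing $r$ in the remaining components gives

$$
\Phi(\beta)=k^*\beta\max_{\beta<s<\ell}\Big[\frac12\Big(\frac s\beta-1-\log\frac s\beta\Big)-\frac{K_\ell(s)}\alpha\Big]. \tag{17}
$$

Fix a maximizing $s$. Let $\pi$ be Haar measure on $d\times k^*$ frames, and take

$$
p(z)=\mathcal N(0,I),\qquad f_U(z)=\sqrt{s-\beta}\,Uz,\qquad 
q(z\mid x,U)=\mathcal N\Big(\frac{\sqrt{s-\beta}}sU^\top x,\ \frac\beta sI\Big).
$$

For fixed $X$ and $U$, the gain minus $\beta$ times the latent rate is

$$
L(U)=\frac12\Big(1-\frac\beta s\Big)\operatorname{tr}(U^\top SU)-\frac{k^*\beta}2\log\frac s\beta.
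$$

Choose $Q(dU\mid X)\propto e^{nL(U)/\beta}\pi(dU)$. Then

$$
\mathsf G-\beta\mathsf R=\frac\beta n\,\mathbb E\log\int e^{nL/\beta}d\pi.
$$

By (3) and Fatou's lemma, the lower limit of this quantity is at least

$$
k^*\beta\Big[\frac{J_\ell(\theta)}{2\alpha}-\frac12\log\frac s\beta\Big],\qquad\theta=\alpha\Big(\frac1\beta-\frac1s\Big).
$$

Since $J_\ell(\theta)\ge\theta s-2K_\ell(s)$, this is at least (17).

**Part (b).** The case without outliers is immediate. Otherwise Theorem 6.1 gives $\beta_c=\sup_RG_1(R)/R$. On the middle branch, put

$$
F(s)=G_1(R(s))-\delta(s)R(s),\qquad\text{so that}\qquad F'(s)=-\delta'(s)R(s).
$$

The function $F$ starts at zero, decreases, and then increases to $G_1(R_+)-\eta R_+>0$. It therefore has exactly one interior zero $s_*$. The derivative of $G_1(R)/R$ has the sign of $-F$, and this ratio decreases for $R\geq R_+$. Hence $\beta_c=\delta(s_*)$. Finally, $\eta<\delta(s_*)<s_*<\rho+\eta$.

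**Part (c).** If $\beta>\beta_c$, choose $\beta'\in(\beta_c,\beta)$. An asymptotically optimal sequence satisfies $\mathsf G-\beta\mathsf R\to0$, while (a) gives $\mathsf G-\beta'\mathsf R\le o(1)$. Subtracting shows that $\mathsf R\to0$.

If $\eta<\beta<\beta_c$, then $\Phi(\beta)\ge k^*(\beta_c-\beta)R(s_*)$. An asymptotically optimal sequence satisfies $\mathsf G-\beta\mathsf R\to\Phi(\beta)$, while (a) gives $\mathsf G-\beta_c\mathsf R\le o(1)$. Subtracting shows that $\liminf\mathsf R\ge k^*R(s_*)$. ∎

### B.7 Proof of Corollary 6.3

Take $\eta=1$, and let $\varphi(x)=x-1-\log x$. By the componentwise maximization leading to (17), a value $\beta>1$ lies below $\beta_c$ exactly when

$$
\varphi(s/\beta)>2K(s)/\alpha\quad\text{for some }s\in(\beta,\ell).
$$

Fix $a>0$, and set $\beta=\ell(1-a\sqrt{\log\alpha/\alpha})$. Uniformly for $s\in(\beta,\ell)$, Taylor expansion and (13) give

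$$
\varphi(s/\beta)\le\Big(\frac{a^2}2+o(1)\Big)\frac{\log\alpha}\alpha,\qquad
\frac{2K(s)}\alpha\ge\Big(\frac12+o(1)\Big)\frac{\log\alpha}\alpha.
$$

Both are asymptotic equalities at $s=\ell-\alpha^{-1/2}$. For large $\alpha$, it follows that $\beta\ge\beta_c$ if $a<1$ and $\beta<\beta_c$ if $a>1$. Since $\ell=1+\rho+O(1/\alpha)$, this proves the first statement.

For fixed $s\in(1,1+\rho)$, equation (13) gives $K(s)/\alpha\to0$. Hence $\liminf G_1(R)\ge\frac12(1+\rho)c(R)$. Conversely, dropping the cost of the outlier direction gives

$$
G_1(R)\le\max_{0\le r\le R}\Big[\frac\ell2c(r)+R-r\Big].
$$

As $\ell\to1+\rho$, the limiting expression is maximized at $r=R$ whenever $R\le\frac12\log(1+\rho)$. This proves the second statement. ∎
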